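# Characteristic Gates for Augmented Physics-Informed Neural Networks: How many experts an elliptic equation needs

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented physics-informed neural network (APINN) blends several expert networks through a smooth gate. We ask which gate, and how many experts, a given equation requires. We treat second-order elliptic equations with smooth coefficients, and shallow experts whose activation is a power of ReLU. A gate is called *adapted* if, for every source of finite Barron norm, experts of finite Barron norm represent the solution in the interior.

We determine all operators that have an adapted gate. Their complex characteristic hyperplanes must satisfy a polynomial equation, although the coefficients and the gate are only assumed smooth. In dimension at least three, the least number of experts is $1$, $2$ or $\infty$, and in the second case the gate is unique up to an affine change. In the plane every positive integer occurs. If the polynomial has degree $n$ and vanishes on no real line meeting the domain, the least number is $n-1$ or $n$. The lower bound $n-1$ also holds for a gate trained on one fixed source. A gate that fails on a neuron needs norm of exact order $\log(1/\varepsilon)$ to reach accuracy $\varepsilon$.

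## 1 Introduction

The physics-informed neural network (PINN) [1] fits one network to a differential equation, and the extended PINN (XPINN) [2] fits one network on each piece of a partition. Hu, Jagtap, Karniadakis and Kawaguchi [3] replaced the partition by a smooth gate $G$, obtaining the APINN model $\sum_j G_j(x)E_j(h(x))$. Their generalization bound favors this model when the experts are together simpler than the solution. They leave open when this happens. They also observe that accuracy depends on the initial gate, and suggest designing the decomposition from the equation.

In this paper, we study a precise form of that suggestion. *Given the differential operator, what is the least number of experts that keeps the complexity of the solution finite for every source, and which gate achieves it?* For elliptic operators and shallow experts, the answer has three parts.

- A gate is adapted exactly when its components span the reciprocal of the principal symbol on every hyperplane, with bounded coefficients (Theorem 5.1).
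- This condition forces the complex characteristics to be algebraic, and their degree governs the number of experts (Theorem 5.2).
- Training the gate does not remove this obstruction (Theorem 5.3).

For example, $\nabla\cdot(a\nabla u)=f$ with nonconstant $a$ needs exactly two experts, gated by an affine function of $1/a$. No hard partition achieves the same. For $u_{x_1x_1}+(2+x_1)u_{x_2x_2}=f$, no finite number of experts suffices.

## 2 Related Work

The trade-off between simpler local targets and smaller local samples was analyzed for XPINNs in [4] and for APINNs in [3]. Wang and Perdikaris [5] study gated decompositions through the neural tangent kernel. Trial spaces built from the reciprocal of a diffusion coefficient are classical in finite elements [6]. We know of no earlier result that derives the necessary number of experts from the operator.

We use the Barron, or variation, spaces of shallow networks [7, 8]. Model equations in these spaces are studied in [9]. For variable coefficients, Chen, Lu and Lu [10] construct approximate solutions whose norm bounds grow with the accuracy. Chen, Huang, Yang and Zhou [11] gain two derivatives in *spectral* Barron spaces, when the principal part is a controlled perturbation of a constant one. These two works track the dependence on dimension, which we do not.

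The closest results are those of E and Wojtowytsch [7] and of Wojtowytsch [12]. The first shows that the singularity of a Barron function cannot vary along a hyperplane, so multiplication by smooth functions does not preserve Barron space. Our Lemma A.3 is a quantitative version of this observation. The second shows that Dirichlet data can destroy Barron regularity for the Laplacian, and gives logarithmic upper bounds on half-spaces and rectangles. For that reason we work in the interior.

Several of our tools come from elsewhere. Lemma A.1 uses a dyadic ridge decomposition in the manner of ridgelet analysis [13], and Lemma A.2 is a progressing-wave expansion [14]. Lemma A.5 uses the fact that an integral of free motion which is rational in the velocity is rational in all variables; see Albouy [15], and [16] for related results. Obtaining algebraicity from a local relation is in the spirit of the converse of Abel's theorem [17]. The planar operators that arise satisfy the complex Burgers equation, which is studied in [18, 19].

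## 3 Problem Definition and Background

### 3.1 Problem Definition

Let $d\ge2$, and let $\Omega\subset\{x\in\mathbb R^d:|x|<R\}$ be open and connected. Consider
$$
\mathcal Lu=\sum_{i,j}A_{ij}u_{x_ix_j}+b\cdot\nabla u+c_0u,\qquad p(x,w)=w^TA(x)w .
$$
The coefficients are $C^\infty$ near $\overline\Omega$, and $A$ is symmetric and positive definite on $\overline\Omega$.

Put $\sigma_j(t)=t^j\mathbf 1_{t>0}/j!$ and $\Theta=S^{d-1}\times[-2R,2R]$. For $\theta=(w,\beta)$, let $\ell_\theta(x)=w\cdot x+\beta$ and $H_\theta=\{\ell_\theta=0\}$. Fix an integer $k\ge0$ and set $s=k+2$. A *source* is a function
$$
f_\mu=\int_\Theta\sigma_k(\ell_\theta)\,d\mu(\theta),
$$
where $\mu$ is a signed measure of finite total variation $\|\mu\|$. A *neuron* is a source with $\mu=\delta_\theta$.

A *solution* is any $u\in H^2_{\rm loc}(\Omega)$ with $\mathcal Lu=f_\mu$. Solutions exist, and any two differ by a smooth function (Appendix A.1). Our statements therefore apply under any boundary condition.

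### 3.2 PINN, XPINN and APINN

A *gate with $m$ experts* is a $C^\infty$ map $G:\Omega\to[0,1]^m$ with $\sum_jG_j=1$. Softmax outputs of tanh networks are examples. The shared network $h$ is one hidden layer of arbitrary width with activation $\sigma_s$, and the experts are linear heads. On an open set $U\Subset\Omega$, the complexity of $u$ is
$$
\|u\|_{G,U}=\inf\Big\{\sum_{j=1}^m\|\nu_j\| \;:\; u=\sum_{j=1}^mG_j\int_\Theta\sigma_s(\ell_\theta)\,d\nu_j\ \text{ on }U\Big\}.
$$
This is the shallow analogue of the sum of expert complexities in [3, Theorem 5.1].

The case $m=1$ is the PINN, and we write $\|u\|_{\mathcal B,U}$ for this Barron norm. Taking all experts equal gives $\|u\|_{G,U}\le m\|u\|_{\mathcal B,U}$. An XPINN uses one ungated network on each of several disjoint open subdomains with dense union.

**Definition 3.1.** A gate *resolves* a source if its solutions satisfy $\|u\|_{G,U}<\infty$ for every $U\Subset\Omega$. It is *adapted* if it resolves every source. The *expert number* $m(\mathcal L)$ is the least number of experts in an adapted gate, or $\infty$ if there is none.

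## 4 The Characteristic Gate

### 4.1 Parameterization of the Gate

For a real homogeneous polynomial, or *form*, $F(w,\beta)$ on $\mathbb R^{d+1}$, put $F_x(w)=F(w,-w\cdot x)$. This is the restriction of $F$ to the hyperplanes through $x$.

**Definition 4.1.** A nonzero form $F$ is *characteristic* on an open set $O\subset\Omega$ if $p(x,\cdot)$ divides $F_x$ for every $x\in O$. The *characteristic degree* $n(A)$ is the least degree of a form that is characteristic on $\Omega$, or $\infty$ if there is none.

Equivalently, $F$ vanishes on every complex hyperplane through a point $x\in O$ whose normal satisfies $p(x,w)=0$.

Suppose $n=n(A)<\infty$. By Lemma A.4, the minimal form $F$ is irreducible over $\mathbb R$ and unique up to a scalar, and $n=2$ if $d\ge3$. Write $F_x(w)=p(x,w)q(x,w)$. In all cases $q(x,\cdot)$ has $n-1$ coefficients $q_1(x),\dots,q_{n-1}(x)$. Long division shows that they are smooth and bounded. For small $\epsilon>0$, the *characteristic gate* is
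$$
G_j=\frac1n+\epsilon q_j\quad(j<n),\qquad G_n=1-\sum_{j<n}G_j. \tag{1}
$$

### 4.2 Explanation of the Gate

For $x\in H_\theta$ we have $F_x(w)=F(\theta)$. Hence
$$
\frac1{p(x,w)}=\frac{q(x,w)}{F(\theta)}\qquad\text{for }x\in H_\theta\cap\Omega,\ F(\theta)\ne0. \tag{2}
$$
On such a hyperplane, $1/p$ is a linear combination of the components of (1).

The case $n=2$ is explicit. The restrictions $F_x$ of quadratic forms are the forms $w^TK(x)w$ with
$$
K(x)=K_0+\xi x^T+x\xi^T+\xi_0\,xx^T, \tag{3}
$$
where $K_0=K_0^T$, $\xi\in\mathbb R^d$ and $\xi_0\in\mathbb R$ are constant. Here $q$ is a scalar function. It has no zero in $\Omega$, since $q(x_0)=0$ would make $\beta+w\cdot x_0$ a factor of $F$.

Thus $n(A)=2$ exactly when $A=aK$ for a positive function $a$ and a matrix $K$ of the form (3). In that case $F$ vanishes on no real hyperplane meeting $\Omega$, and the gate (1) is affine in $1/a$.

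## 5 Theoretical Analysis

### 5.1 Preliminaries

Define
$$
\kappa_{G,U}(\theta)=\inf\Big\{|\gamma|_1:\ \gamma\in\mathbb R^m,\ \ \gamma\cdot G=\frac1{p(\cdot,w)}\text{ on }H_\theta\cap U\Big\},
$$
with $\inf\emptyset=\infty$. A function $g$ is *somewhere algebraic* if $\Pi(x,g(x))=0$ on a nonempty open set for some nonzero polynomial $\Pi$. Constants may depend on $d$, $k$, $R$, $\mathcal L$, the gate and the open sets involved. All proofs are in Appendix A.

### 5.2 APINN with a Fixed Gate

**Theorem 5.1.** *Let $G$ be a gate, $U\Subset V\Subset\Omega$, and $\mathcal Lu=f_\mu$.*

*(a) If $\kappa_{G,V}\le\kappa_0$ on the support of $\mu$, then*
$$
\|u\|_{G,U}\le C\big((1+\kappa_0)\|\mu\|+\|u\|_{L^2(V)}\big).
$$

*(b) $G$ is adapted if and only if $\sup_\theta\kappa_{G,U'}(\theta)<\infty$ for every $U'\Subset\Omega$.*

*(c) If $\mu=\delta_\theta$ and $\kappa_{G,U}(\theta)=\infty$, then for $X=L^2(U)$ and for $X=H^2(U)$,*
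$$
\inf\{\|\tilde u\|_{G,U}:\|\tilde u-u\|_X\le\varepsilon\}\asymp\log(1/\varepsilon)\qquad(\varepsilon\to0),
$$
*with constants that also depend on $u$. The upper bound holds for every source and every gate.*

*Intuition.* A neuron in the source makes the $s$-th normal derivative of $u$ jump by $1/p(x,w)$ across $H_\theta$. Each expert can only produce a constant jump, so the variation along the hyperplane must come from the gate. A mismatch costs a fixed amount of norm at every dyadic scale.

### 5.3 The Number of Experts

When $n(A)<\infty$, let $Z$ be the set of real hyperplanes $H_\theta$ that meet $\Omega$ and satisfy $F(\theta)=0$.

**Theorem 5.2.** *Let $n=n(A)$.*

*(a) $m(\mathcal L)<\infty$ if and only if $n<\infty$ and $Z$ is finite.*

*(b) If $n<\infty$ and $Z=\emptyset$, then the gate (1) is adapted and $m(\mathcal L)\in\{n-1,n\}$. The value is $n$ unless $A_{11}$ is somewhere algebraic.*

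*(c) With $K$ of the form (3), $m(\mathcal L)=1$ if and only if $A=K$. If $A=aK$ with $a$ nonconstant, then $m(\mathcal L)=2$. If $d\ge3$, every other operator has $m(\mathcal L)=\infty$.*

*(d) On $\Omega=(-1,1)^2$, every positive integer is the expert number of some operator.*

Whatever $Z$ is, (2) and Theorem 5.1(a) show that the gate (1) resolves every finite network whose neurons satisfy $F(\theta)\ne0$. So when $n<\infty$, almost every finite network is resolved with $n$ experts.

*Intuition.* In the identity $1/p=\gamma\cdot G$, the vector $\gamma$ depends only on the hyperplane. It can be chosen rational along each pencil of hyperplanes, and is then rational. Its poles must contain all complex zeros of $p$, which gives $F$. In the plane, a general pencil meets $\{F=0\}$ in $n$ points, and the possible residues there span a space of dimension $n-1$.

### 5.4 APINN with a Trainable Gate

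A trained gate may depend on the source. Fix a dense sequence $(\theta_i)$ in $\Theta$ with distinct hyperplanes, and put
$$
f_*=\sum_{i\ge1}2^{-i}\sigma_k(\ell_{\theta_i}).
$$
This source does not depend on the operator.

**Theorem 5.3.** *Suppose that a gate $G$ with $m$ experts resolves $f_*$, or resolves a dense set of neurons.*

*(a) We have $n(A)\le m+1$, and $n(A)\le m$ unless $A_{11}$ is somewhere algebraic. If $m=1$, then $A=K$. If $d\ge3$, then $A=aK$.*

*(b) If $d\ge3$, $m=2$ and $a$ is nonconstant, then $G_1=\alpha_0+\alpha_1/a$ for constants $\alpha_0$ and $\alpha_1\ne0$.*

*Moreover, consider a sequence of $m$-expert APINNs converging in $L^2_{\rm loc}$ to a solution for $f_*$. If $\sum_j\|\nu_j\|$ stays bounded and each derivative of the gates stays locally bounded, then (a) holds, and (b) holds for every limit of the gates.*

*Intuition.* Jumps across different hyperplanes cannot cancel. The single source $f_*$ therefore tests the gate on a dense set of hyperplanes, which is all the algebraic argument needs.

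## 6 Examples

### 6.1 Helmholtz and Zernike Equations

If $A$ is constant, then $m(\mathcal L)=1$ for any lower-order terms. This covers the Helmholtz equation. The same holds for the Zernike matrix $A=I-xx^T$ on a centered ball of radius less than one, since it has the form (3).

### 6.2 Isotropic Diffusion

For $\mathcal L=\nabla\cdot(a\nabla)$ with $a$ nonconstant, $m(\mathcal L)=2$, and $G_1=\frac12+\epsilon/a$ is adapted.

No XPINN resolves $f_*$, however many subdomains it has. Indeed, apply Theorem 5.3 with $m=1$ to a ball inside a subdomain. It gives $aI=K$ there. A diagonal matrix of the form (3) is constant, as its off-diagonal entries show. So $\nabla a=0$ on a dense set, a contradiction.

The constant gate $(0.8,0.2)$ used in [3] gives the same space as a PINN. The gate $G_1=e^{x_1-1}$ used there is adapted on $(-1,1)^d$ when $1/a$ is an affine function of $e^{x_1}$. For $d\ge3$ it is adapted only then.

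### 6.3 Orthotropic Diffusion

Let $A$ be diagonal and not a scalar function times a constant matrix. Then $n(A)=\infty$, so no finite gate resolves $f_*$. For $d\ge3$ this follows from the preceding remark on (3).

For $d=2$, write $p(x,(\tau,-1))=A_{11}(\tau-\lambda)(\tau-\bar\lambda)$ with $\operatorname{Im}\lambda>0$. Suppose $n(A)<\infty$, and regard $F$ as a polynomial in $(\tau,\beta)$. Differentiating $F(\lambda,x_2-\lambda x_1)=0$ gives
$$
(F_\tau-x_1F_\beta)\lambda_{x_1}=\lambda F_\beta,\qquad (F_\tau-x_1F_\beta)\lambda_{x_2}=-F_\beta .
$$
The map $x\mapsto(\lambda,x_2-\lambda x_1)$ is injective, and $\{F=0\}$ has finitely many singular points. Hence $\lambda_{x_1}+\lambda\lambda_{x_2}=0$ off a finite set, and so everywhere. For diagonal $A$ the root $\lambda$ is purely imaginary, and this equation makes it constant, a contradiction.

### 6.4 Operators from Fermat Curves

Let $\Omega=(-1,1)^2$, $n\ge2$, and $F=w_1^n+w_2^n+\rho\beta^n$ with $\rho>0$ small. Let $\lambda(x)$ be the root of $\tau^n+1+\rho(x_2-\tau x_1)^n$ near $e^{i\pi/n}$, and put
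$$
p(x,w)=a(x)\,(w_1+\lambda w_2)(w_1+\bar\lambda w_2).
$$
The form $F$ is irreducible and characteristic, so $n(A)=n$ by Lemma A.4. For even $n$ we have $Z=\emptyset$. Theorem 5.2(a,b) gives the following values.

| $n$ | $a(x)$ | $m(\mathcal L)$ | Reason |
|---|---|---|---|
| even | $e^{x_1}$ | $n$ | $A_{11}=a$ is nowhere algebraic. |
| even | $1+\rho x_1^n$ | $n-1$ | The coefficient of $w_1^{n-2}$ in $q$ is $1$, so (1) can be built with one component fewer. |
| odd | any | $\infty$ | Every $F_x$ has a real zero, so $Z$ is infinite. |

## 7 Summary

For shallow experts, we have characterized the gates that give an elliptic equation full interior regularity, and the operators for which such a gate exists. The gate (1) is computed from the principal symbol by polynomial division. When $Z$ is empty, it uses at most one expert more than any adapted gate, or any gate trained to resolve $f_*$. The benefit over a single network is the removal of one logarithm from the norm, and Theorem 5.1(c) shows that no larger benefit is possible for these sources.

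The count is exact for $d\ge3$. In the plane, we have not found its exact value when $Z$ is finite and nonempty, nor decided between $n-1$ and $n$ for all somewhere algebraic coefficients. The results concern representation. They do not cover deep experts, boundary layers or the dynamics of training.

## Appendix A Proofs

### A.1 Preliminary

We use the following classical results.

- *Interior regularity.* If $v\in H^2_{\rm loc}$ and $\mathcal Lv\in C^N$ with $N\ge1$, then $\|v\|_{C^N(U)}\le C(\|\mathcal Lv\|_{C^N(V)}+\|v\|_{L^2(V)})$ for $U\Subset V$.
- *Levi-Civita.* A smooth real submanifold of $\mathbb C^N$ whose tangent spaces are complex subspaces is a complex submanifold.
- *Bertini.* An irreducible complex form in at least four variables has irreducible restriction to a general hyperplane.
- *Łojasiewicz.* Near an isolated real zero, the modulus of a real polynomial is bounded below by a positive multiple of a power of the distance to that zero.

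To see that solutions exist, extend $\mathcal L$ elliptically to a larger ball. The Dirichlet problem there is solvable if the source is orthogonal to finitely many adjoint solutions. By Aronszajn's unique continuation theorem, these remain linearly independent outside $\overline\Omega$. So changing the source outside $\overline\Omega$ achieves orthogonality.

By weak-* compactness of measures, the unit ball of $\|\cdot\|_{G,U}$ is convex and compact in $C(\overline U)$. Norm bounds therefore pass to integrals and uniformly convergent sums.

Put $N=s+d+2$, and fix $\eta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. Given $\theta$, we use Euclidean coordinates $(t,y)$ with $t=\ell_\theta(x)$ and $y\in w^\perp$.

**Lemma A.1.** *Let $\phi\in C_c^N(\Omega)$ with $\|\phi\|_{C^N}\le1$. Uniformly in $\theta$, for each $j>s$ and all integers $I\ge1$,*
$$
\|\phi\|_{\mathcal B,U}\le C,\qquad \|\phi\,\sigma_j(\ell_\theta)\|_{\mathcal B,U}\le C_j,\qquad \|\phi\,\sigma_s(\ell_\theta)(1-\eta(2^I\ell_\theta))\|_{\mathcal B,U}\le CI .
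$$

*Proof.* Let $\Phi$ be supported in a fixed ball, with $\|\Phi\|_{C^N}\le1$. Let $\Psi$ be an affine map with Lipschitz constant at most $L$, where $L\ge1$. We claim that
$$
\|\Phi\circ\Psi\|_{\mathcal B,U}\le CL^s. \tag{4}
$$
Fourier inversion gives $\Phi(z)=\int_{S^{d-1}}g_\omega(\omega\cdot z)\,d\omega$, where
$$
g_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat\Phi(\rho\omega)|\rho|^{d-1}e^{i\rho t}\,d\rho .
$$
Both $\hat\Phi$ and $\nabla\hat\Phi$ are $O((1+|\rho|)^{-N})$. So $g_\omega$ is bounded in $C^{s+1}$, and the Fourier transform of $g_\omega^{(s+1)}$ is bounded in $H^1(\mathbb R)$. By Cauchy–Schwarz, $\|g_\omega^{(s+1)}\|_{L^1}\le C$.

Write $g_\omega(\omega\cdot\Psi x)=g(w\cdot x)$ with $|w|=1$. Then $\|g\|_{C^s}+\|g^{(s+1)}\|_{L^1}\le CL^s$. On $[-R,R]$, Taylor's formula writes $g(t)$ as $\int_{-R}^Rg^{(s+1)}(\beta)\sigma_s(t-\beta)\,d\beta$ plus a polynomial of degree at most $s$. That polynomial is a combination, with coefficients $O(L^s)$, of $\sigma_s(t+\beta_i)$ for $s+1$ fixed distinct $\beta_i\in[R,2R]$. Integrating over $\omega$ proves (4), and with it the first estimate.

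Next, with $\psi(z)=\sigma_j(z)(\eta(z)-\eta(2z))\in C_c^\infty$, we have
$$
\sigma_j(t)=\sigma_j(t)(1-\eta(t))+\sum_{i\ge0}2^{-ij}\psi(2^it).
$$
The first term is smooth. The functions $\Phi_i(z,y)=\phi(2^{-i}z,y)\psi(z)$ are bounded in $C^N$ and supported in a fixed ball. By (4), the product of $\phi$ with the $i$-th summand has norm at most $C2^{i(s-j)}$. Sum over all $i$ when $j>s$, and over $i<I$ when $j=s$. ∎

**Lemma A.2.** *If $\mathcal Lu=f_\mu$ and $U\Subset V\Subset\Omega$, then*
$$
u=\int\frac{\sigma_s(\ell_\theta)}{p(\cdot,w)}\,d\mu+v,\qquad \|v\|_{\mathcal B,U}\le C\big(\|\mu\|+\|u\|_{L^2(V)}\big).
$$

*Proof.* Put $T\phi=2Aw\cdot\nabla\phi+(b\cdot w)\phi$. For $j\ge2$,
$$
\mathcal L\big(\phi\,\sigma_j(\ell_\theta)\big)=p\phi\,\sigma_{j-2}(\ell_\theta)+(T\phi)\,\sigma_{j-1}(\ell_\theta)+(\mathcal L\phi)\,\sigma_j(\ell_\theta).
$$
Set $\phi_{-1}=0$, $\phi_0=1/p$ and $\phi_i=-(T\phi_{i-1}+\mathcal L\phi_{i-2})/p$ for $i\geq1$. Let $u_\theta=\sum_{i=0}^N\phi_i\sigma_{s+i}(\ell_\theta)$.

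Then $\mathcal Lu_\theta-\sigma_k(\ell_\theta)$ involves only $\sigma_{k+N+1}$ and $\sigma_{k+N+2}$, so it is bounded in $C^N$ uniformly in $\theta$. Interior regularity bounds $u-\int u_\theta\,d\mu$ in $C^N$ near $\overline U$. After a cutoff, Lemma A.1 applies to this difference and to the terms with $i\ge1$. ∎

Fix $\theta$ and $\zeta\in C_c^\infty(H_\theta\cap U)$. For small $\delta$, define
$$
\Lambda_\delta(v)=\big\langle\partial_t^{s+1}v,\ \eta(t/\delta)\zeta(y)\big\rangle,\qquad [\nu]_\theta=\nu(\{\theta\})-(-1)^s\nu(\{-\theta\}).
$$

**Lemma A.3.** *(i) Let $\phi_{\theta'}(x)$ be smooth on $\Theta\times\Omega$, with $\phi_{-\theta}=\phi_\theta$. Then*
$$
\lim_{\delta\to0}\Lambda_\delta\Big(\int\phi_{\theta'}\sigma_s(\ell_{\theta'})\,d\nu(\theta')\Big)=[\nu]_\theta\int_{H_\theta}\phi_\theta\zeta .
$$

*(ii) If $\phi$ is smooth and $\int_{H_\theta}\phi\zeta=0$, then $\sum_{i\ge i_0}|\Lambda_{2^{-i}}(\phi\,\sigma_s(\ell_{\theta'}))|\le C$ uniformly in $\theta'$. Here $i_0$ is any index from which the functionals are supported in $U$.*

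*Proof.* Put $\varrho=w\cdot w'$. By Leibniz's rule, $\partial_t^{s+1}(\phi\,\sigma_s(\ell_{\theta'}))$ equals $\varrho^s\phi\,\partial_t[\sigma_0(\ell_{\theta'})]$ plus a uniformly bounded function. If $\varrho=0$, the first term vanishes. Otherwise $H_{\theta'}=\{t=g(y)\}$ with $g$ affine. Uniformly in $\theta'$,
$$
\Lambda_\delta\big(\phi\,\sigma_s(\ell_{\theta'})\big)=\varrho^s\operatorname{sgn}(\varrho)\int\phi(0,y)\zeta(y)\,\eta(g(y)/\delta)\,dy+O(\delta). \tag{5}
$$
This is uniformly bounded, and tends to zero unless $g\equiv0$, that is, unless $\theta'=\pm\theta$. Dominated convergence gives (i).

In (ii), the integral in (5) is $O(|\nabla g|/\delta)$ because $\phi\zeta$ has mean zero. It is also $O(\delta/|\nabla g|)$ because the integrand is supported in a slab of that width. The minimum of these two bounds has a uniformly bounded sum over dyadic $\delta$. ∎

### A.2 Proof of Theorem 5.1

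(a) Take $\chi\in C_c^\infty(V)$ equal to $1$ on $U$. Suppose $\gamma\cdot G=1/p$ on $H_\theta\cap V$. Then $\chi(1/p-\gamma\cdot G)$ vanishes on all of $H_\theta$. It therefore equals $\ell_\theta\psi$, where $\psi$ is supported in $V$ and $\|\psi\|_{C^N}\le C(1+|\gamma|_1)$. On $U$,
$$
\frac{\sigma_s(\ell_\theta)}p=\sum_j\gamma_jG_j\,\sigma_s(\ell_\theta)+(s+1)\,\psi\,\sigma_{s+1}(\ell_\theta).
$$
Lemmas A.1 and A.2 now give the estimate.

(b) Sufficiency follows from (a). For necessity, suppose $\|u\|_{G,U}<\infty$, and let $v$ be as in Lemma A.2. Represent $u-v$ on $U$ by expert measures $\nu_j$. Lemma A.3(i), applied with every $\zeta$, gives $[\mu]_\theta/p=\sum_j[\nu_j]_\theta G_j$ on $H_\theta\cap U$. Hence
$$
|[\mu]_\theta|\;\kappa_{G,U}(\theta)\le\|u-v\|_{G,U}<\infty\qquad\text{whenever }[\mu]_\theta\ne0. \tag{6}
$$
If $G$ is adapted, the choice $\mu=\delta_\theta$ shows that $\kappa_{G,U}$ is finite everywhere. If it were unbounded, there would be distinct hyperplanes with $\kappa_{G,U}(\theta_i)\ge4^i$. Then $\mu=\sum_i2^{-i}\delta_{\theta_i}$ would contradict (6).

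(c) For the upper bound, replace $\sigma_s(\ell_\theta)$ in Lemma A.2 by $\sigma_s(\ell_\theta)(1-\eta(2^I\ell_\theta))$. The result has norm $O(I)$ by Lemma A.1. Each removed term has bounded second derivatives and is supported in a slab of width $2^{-I}$. So the $H^2$ error is $O(2^{-I/2})$.

For the lower bound, $1/p$ is not in the span of the $G_j$ on $H_\theta\cap U$. Choose $\zeta$ with $\int G_j\zeta=0$ for all $j$ and $\int\zeta/p=1$. Put $S_I=\sum_{i=i_0}^I\Lambda_{2^{-i}}$. Lemma A.3(ii) and integration by parts give
$$
|S_I(g)|\le C\|g\|_{G,U},\qquad |S_I(g)|\le C2^{(s+1)I}\|g\|_{L^2(U)} .
$$
By (5) and Lemma A.2, $S_I(u)\ge I-C$. If $\|\tilde u-u\|_{L^2(U)}\le\varepsilon$, it follows that
$$
C\|\tilde u\|_{G,U}\ge I-C-C2^{(s+1)I}\varepsilon .
$$
Take $I=\lfloor\log_2(1/\varepsilon)/(s+1)\rfloor$. ∎

### A.3 Algebraicity of the Characteristics

**Lemma A.4.** *Suppose that every nonempty open subset of $\Omega$ contains a nonempty open set on which some form is characteristic. Then there is a form $F$, irreducible over $\mathbb R$, that is characteristic on $\Omega$. It divides every form that is characteristic on some nonempty open set. If $d\ge3$, its degree is $2$.*

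*Proof.* Let
$$
\Sigma=\{(x,w)\in\Omega\times(\mathbb C^d\setminus0):p(x,w)=0\},\qquad \pi(x,w)=(w,-w\cdot x)\in\mathbb C^{d+1}.
$$
The substitution $w\mapsto A(x)^{1/2}w$ shows that $\Sigma$ is a smooth trivial bundle over $\Omega$. Since $p(x,\cdot)$ is squarefree, it divides $F_x$ exactly when $F\circ\pi$ vanishes on the fiber over $x$.

We first show that $d\pi$ has real rank at least $2d$. Consider the functional $\dot\beta+x\cdot\dot w$ on $\mathbb C^{d+1}$. Tangent vectors with $\dot x=0$ map onto a subspace of its kernel of complex dimension $d-1$. Any $\dot x\in\mathbb R^d$ lifts to a tangent vector, on whose image the functional equals $-w\cdot\dot x$. This takes every complex value, because ellipticity makes $\operatorname{Re}w$ and $\operatorname{Im}w$ linearly independent.

By hypothesis, every nonempty open subset of $\Sigma$ contains a nonempty open $\Sigma'$ such that a nonzero polynomial vanishes on $\pi(\Sigma')$. Choose such a polynomial of least degree. Its differential is nonzero at some point of $\pi(\Sigma')$. There the image of $d\pi$ lies in a complex hyperplane, and so equals it. Such points are dense in $\Sigma$. By continuity, $d\pi$ has rank $2d$ and complex image everywhere.

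By the constant rank theorem and Levi-Civita's theorem, $\pi$ is locally a submersion onto a connected complex hypersurface. For any polynomial $F$, the identity theorem then shows that the interior of $\{F\circ\pi=0\}$ is closed in $\Sigma$. Every component of $\Sigma$ projects onto $\Omega$. So a form that is characteristic on a nonempty open set is characteristic on $\Omega$.

Take any characteristic form. Since $p(x,\cdot)$ is irreducible over $\mathbb R$, for each $x$ it divides the restriction of one of the real irreducible factors. The corresponding sets of $x$ are closed and finite in number, so one has interior. This gives an irreducible characteristic form $F$. Two coprime polynomials cannot both vanish on a piece of complex hypersurface, so $F$ divides every characteristic form.

If $d\ge3$, then $p(x,\cdot)$ is irreducible over $\mathbb C$. The same argument gives a complex irreducible factor $F'$ of $F$ such that $p(x,\cdot)$ divides $F'_x$ on an open set. Real open sets are Zariski dense, so by Bertini's theorem $F'_x$ is irreducible for some such $x$. Thus $\deg F'=2$. The real or the imaginary part of $F'$ is then a characteristic quadratic form. ∎

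For the next lemma, write $x=(x',x_d)$ and normalize $w=(\tau,-1)$. Hyperplanes become graphs $x_d=\tau\cdot x'+\beta$, and we write $p(x,\tau)$ and $F(\tau,\beta)$. For a rational function $c(\tau,\beta)$, put $c^x(\tau)=c(\tau,x_d-\tau\cdot x')$.

**Lemma A.5.** *Suppose that $U\neq\emptyset$ and that $\kappa_{G,U}$ is finite on a dense set. After relabeling the experts, there exist an integer $r\le m$, a nonempty open set $O\subset U$, a vector $c\in\mathbb R(\tau,\beta)^r$ and a matrix $M\in\mathbb R(\tau,\beta)^{r\times m}$ of rank $r$ with the following properties for every $x\in O$.*

*(i) As rational functions of $\tau$,*
$$
\frac1{p(x,\cdot)}=\sum_{j\le r}G_j(x)\,c_j^x,\qquad G_i(x)=\sum_{j\le r}G_j(x)\,M_{ji}^x. \tag{7}
$$

*(ii) Let $\tau$ lie outside a proper algebraic set depending on $x$. If $\gamma\cdot G=1/p$ near $x$ on the hyperplane through $x$ with slope $\tau$, then $M^x(\tau)\gamma=c^x(\tau)$.*

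*Proof.* The fields $X_i=\partial_{x_i}+\tau_i\partial_{x_d}$, $i<d$, differentiate along hyperplanes. Consider the matrix $(X^\alpha G_j)$, with one row for each multi-index $\alpha$. Let $r$ be its maximal rank over $(x,\tau)\in U\times\mathbb R^{d-1}$. After relabeling, some $r\times r$ minor $W(x,\tau)$ of the first $r$ columns is nonzero on a box in the coordinates $(x',\tau,\beta)$.

Append the column $(X^\alpha p^{-1})$. The rank stays at most $r$ on a dense set, by hypothesis, and hence everywhere. So on the box there are unique smooth functions $c_j$ with
$$
X^\alpha p^{-1}=\sum_{j\le r}c_j\,X^\alpha G_j\qquad\text{for all }\alpha .
$$
Apply $X_i$ and subtract the equation for $\alpha+e_i$. This gives $\sum_j(X_ic_j)X^\alpha G_j=0$ for all $\alpha$, so $X_ic_j=0$. Thus $c_j$ depends only on $(\tau,\beta)$. For fixed $x$, the entries $X^\alpha G_j$ are polynomial in $\tau$ and $X^\alpha p^{-1}$ is rational. By Cramer's rule, $c_j^x$ is a ratio of polynomials of degree at most some $D$ independent of $x$.

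Choose affinely independent points $y_1,\dots,y_d$ in the $x'$-range of the box, and use $z_i=\tau\cdot y_i+\beta$ as coordinates. Fixing $z_i$ makes the hyperplane pass through the point $(y_i,z_i)$. So on a smaller box, $c_j$ is rational in $\hat z=(z_2,\dots,z_d)$ for fixed $z_1$, and rational of degree at most $D$ in $z_1$ for fixed $\hat z$.

Seek polynomials $P,Q$ in $z_1$, of degree at most $D$, with $P=c_jQ$ at $2D+1$ fixed values of $z_1$. These are $2D+1$ linear equations in $2D+2$ unknowns over $\mathbb R(\hat z)$. So there is a nonzero solution, which we take polynomial in $\hat z$. For fixed $\hat z$, the numerator of $P-c_jQ$ has degree at most $2D$ and $2D+1$ zeros. Hence $P=c_jQ$ throughout, $Q\ne0$, and $c_j$ is rational.

The same argument with $G_i$ in place of $1/p$ gives $M$, whose first $r$ columns form the identity. Shrink the box to avoid all denominators, and let $O$ be its projection to $U$. For $x\in O$, all these identities extend from an open set of $\tau$ by rationality. The row $\alpha=0$ gives (i). The rows of the minor $W$ give (ii) wherever $W(x,\tau)\ne0$ and the denominators are nonzero. ∎

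If $Q$ is a common denominator of $c$, the first identity in (7) shows that $p(x,\cdot)$ divides $Q^x$. Therefore
$$
\text{the homogenization of }Q\text{ is characteristic on }O. \tag{8}
$$

**Lemma A.6.** *If $\kappa_{G,U}$ is finite on a dense set for every $U\Subset\Omega$, then the conclusions of Theorem 5.3(a) hold.*

*Proof.* By (8), Lemma A.4 applies. So $n=n(A)<\infty$, and $n=2$ if $d\ge3$.

Let $d=2$, and take $r,O,c,Q$ as above. Write $p=A_{11}(\tau-\lambda)(\tau-\bar\lambda)$ with $\operatorname{Im}\lambda>0$. The map $P(x)=(\lambda,x_2-\lambda x_1)$ takes values in the complex curve $\mathcal C=\{F=0\}\subset\mathbb C^2$, and is injective because $\lambda$ is not real. After shrinking $O$, its image lies in the regular part of one irreducible component $\Gamma$. The image is open there, by invariance of domain. Since $F$ is irreducible over $\mathbb R$, it is squarefree and $\mathcal C=\Gamma\cup\bar\Gamma$, possibly with $\Gamma=\bar\Gamma$.

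Consider a pair of points in $\Gamma\times\bar\Gamma$ with first coordinates $\tau_1\ne\tau_2$. It lies on a unique line $L_x=\{\beta=x_2-\tau x_1\}$ with $x\in\mathbb C^2$. Call the pair *good* if $Q^x\not\equiv0$ and
$$
\frac1{(\tau-\tau_1)(\tau-\tau_2)}\in S_x:=\operatorname{span}_{\mathbb C}\{c_1^x,\dots,c_r^x\}.
$$
This is the solvability of a linear system whose coefficients are rational in the pair. So the good pairs form a constructible set.

By (7), the pairs $(P(x),\overline{P(x)})$ with $x\in O$ are good. They are Zariski dense in the irreducible surface $\Gamma\times\bar\Gamma$, because a holomorphic function of $(z,z')$ that vanishes on $z'=\bar z$ vanishes identically. A dense constructible set contains a Zariski open set. Hence the remaining pairs, and the points $x$ that they determine, lie in algebraic sets of dimension at most one.

For general $x\in\mathbb C^2$, the line $L_x$ therefore meets $\mathcal C$ in $n$ distinct points, with first coordinates $\tau_1,\dots,\tau_n$, and every pair of distinct points among them that lies in $\Gamma\times\bar\Gamma$ is good. These pairs are the edges of a complete or complete bipartite graph on the $n$ points, which is connected. Each edge puts $(\tau-\tau_i)^{-1}-(\tau-\tau_j)^{-1}$ in $S_x$. Thus
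$$
S_x\supset\Big\{\sum_{i=1}^n\frac{e_i}{\tau-\tau_i}\;:\;\sum_ie_i=0\Big\},\qquad\text{so}\qquad m\ge r\ge n-1 .
$$

Suppose $m=n-1$. Then $r=m$, and the $c_j^x$ are linearly independent for general $x$. On a smaller open set, (7) determines the numbers $A_{11}(x)G_j(x)$ as rational functions of $x,\lambda,\bar\lambda$. Their sum is $A_{11}(x)$. Since $\lambda$ and $\bar\lambda$ are roots of $F^x$, the function $A_{11}$ is somewhere algebraic.

Finally, let $m=1$, in any dimension. Then $n=2$ and $A=aK$. By (2), $a$ is constant on $H_\theta\cap U$ for a dense set of $\theta$, so $\nabla a=0$. Thus $A$ has the form (3), and in particular $A_{11}$ is algebraic. This also completes the case $d\ge3$, where $n=2\le m$ unless $m=1$. ∎

### A.4 Proof of Theorem 5.2

By Theorem 5.1(b), Lemma A.6 applies to every adapted gate.

(b) For the gate (1), formula (2) gives $\kappa_{G,U}(\theta)\le C/|F(\theta)|$. If $Z=\emptyset$, then $|F|$ is bounded below on the compact set of $\theta$ whose hyperplanes meet $\overline U$. So the gate is adapted. Lemma A.6 gives the lower bounds.

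(c) This follows from (b), Lemma A.6 and Section 4.2. When $A=K$, the function $q$ is constant, so one expert suffices.

(d) This follows from (b) by the first two rows of the table in Section 6.4.

(a) Lemma A.6 shows that $n<\infty$ is necessary. If $d\ge3$ and $n<\infty$, then $Z=\emptyset$ and (b) applies. It remains to treat $d=2$ with $n<\infty$.

*Suppose $Z$ is finite.* For a line in $Z$, rotate coordinates so that it has slope $\tau=0$. It is an isolated real zero of $F$, so $|\tau|^e\le C|F(\tau,\beta)|$ nearby for some integer $e\ge1$. Let $Y_0(x,\tau)$ be the Taylor polynomial of $1/p$ in $\tau$ of degree $e-1$. Then $1-pY_0=\tau^eY_1$ with $Y_1$ polynomial in $\tau$. On every nearby line,
$$
\frac1p=Y_0+\frac{\tau^e}{F(\tau,\beta)}\,Y_1q,
$$
where the last term is read as zero on the line itself.

So on these lines, $1/p$ is a combination, with bounded weights, of the coefficients of $Y_0$ and $Y_1q$. Collect these finitely many smooth bounded functions over all lines of $Z$, together with the $q_j$, and form a gate from them as in (1). Away from $Z$, formula (2) applies with $|F|$ bounded below. The gate is therefore adapted.

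*Suppose $Z$ is infinite.* Only finitely many of its lines are vertical or singular points of $\mathcal C$. Choose another one. For $x$ on it, the derivative of $F^x$ at the corresponding real root is $F_\tau-x_1F_\beta$, which vanishes for at most one $x$. Simple real roots persist under perturbation. So $F^x$ has a real root for every $x$ in some disc $U\Subset\Omega$.

Assume that $G$ is adapted, and apply Lemma A.5 on $U$. Among the invertible $r\times r$ submatrices of $M$, choose $M_0$ whose determinant has the least order of vanishing along $F$. Let its columns be $i_1,\dots,i_r$, and put
$$
M'=M_0^{-1}M,\qquad c'=M_0^{-1}c .
$$
By Cramer's rule, the entries of $M'$ have denominators prime to $F$. After shrinking $O$, (7) gives $1/p=\sum_jG_{i_j}(x)(c_j')^x$. As in (8), a common denominator of $c'$ is characteristic. By Lemma A.4, some $c'_j$ in lowest terms has denominator divisible by $F$.

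The numerator of this $c_j'$ and the denominators of $M'$ vanish at only finitely many points of $\mathcal C$. Choose $x\in O$ on none of the corresponding real lines, and let $\tau$ tend to a real root of $F^x$. Then $(c_j')^x(\tau)$ is unbounded, while $(M')^x(\tau)$ stays bounded. But Theorem 5.1(b) and Lemma A.5(ii) give bounded vectors $\gamma(\tau)$ with $(M')^x\gamma=(c')^x$ for all but finitely many nearby $\tau$. This is a contradiction. ∎

### A.5 Proof of Theorem 5.3

Under either hypothesis, (6) shows that $\kappa_{G,U}$ is finite on a dense set for every $U$. So (a) is Lemma A.6.

For (b), formula (2) shows that the map $(G_1,1/a)$ sends $H_\theta\cap U$ into a line, for a dense set of $\theta$. Since $d\ge3$, any three points of $\Omega$ lie on a hyperplane, and so are limits of triples on hyperplanes of this dense set. Their images are therefore collinear, and the whole image lies in a line. The function $G_1$ is not constant, since otherwise $a$ would be constant as in Lemma A.6. As $a$ is not constant either, $G_1=\alpha_0+\alpha_1/a$ with $\alpha_1\ne0$.

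For the last statement, pass to a subsequence along which the gates converge in $C^\infty_{\rm loc}$ and the expert measures converge weak-*. The networks then converge locally uniformly to an APINN of finite complexity with the limiting gate. That gate resolves $f_*$, so (a) and (b) apply. ∎
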